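# Expansion away from the decision: Sharp limits on the boundary localization of Lyapunov exponents in Gaussian classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Large Finite-Time Maximum Lyapunov Exponents (FTMLEs) are used to locate decision boundaries. Panahi, Nazerian, and Pezeshki analyzed the probability-level FTMLE for two Gaussian classes and for regular-simplex means. In both models, its supremum over the boundary equals its global supremum. We determine how far this property extends.

Let $\Gamma$ be the ratio of the largest expansion anywhere to the largest expansion on the boundary. We construct $C$ equal-prior spherical Gaussian classes in the plane, with arbitrarily small Bayes error, for which $\Gamma$ has order $C^{2/3}$. We prove that this order is optimal. More generally, in every dimension at least two, the worst case for means at least $\delta$ standard deviations apart has order $\min\{C,\,C^{2/3}+\delta^{-4/5}\}$. Without a separation condition, the worst case is exactly $C^2/(4(C-1))$ for $C\ge400$. Thus the entire boundary of a Bayes-optimal classifier can lie far below its highest FTMLE.

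## 1. Introduction

A classifier changes its label on the decision boundary, but its probabilities may change fastest somewhere else. The predicted class can lose most of its probability to a group of rivals before any one of them overtakes it. By the time the label changes, the strongest deformation may be over. We ask how much expansion the boundary can miss in this way.

The question has a dynamical form. If layers are treated as time steps, the FTMLE is the depth-normalized logarithm of the largest singular value of the input Jacobian. Ridges of this field have been observed along learned decision boundaries (Storm et al., 2024; Wöhrer and Kuehn, 2026). Detecting boundaries from high FTMLE values presupposes that the boundary reaches those values.

The closest earlier work is Panahi et al. (2026). For two equal-prior spherical Gaussian classes, they prove that the probability-level FTMLE is maximized exactly on the Bayes boundary. For regular-simplex means, they find that parts of a facet can be local normal minima, although the global supremum is still approached along the facets. Their multiclass analysis depends on the simplex symmetry. Bonnasse-Gahot and Nadal (2025) study the related categorical Fisher information. They show that unequal covariances displace its maxima from the boundary, typically by a small amount.

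Two other lines of work are relevant. The Lipschitz constant and Jacobian spectrum of softmax have been studied by Alghamdi et al. (2022), Yudin et al. (2025), and Nair (2025). In tropical geometry, the set where the largest terms of an exponential sum tie approximates the real parts of its zeros (Avendaño et al., 2013; Ergür et al., 2014). That set is the decision boundary of the corresponding softmax map. To our knowledge, neither line of work compares global expansion with expansion on the boundary.

We make this comparison while relaxing the simplex assumption in three steps.

1. For affinely independent means, the boundary misses nothing.
2. For separated means, it can miss a factor of order $C^{2/3}$, and no more. Greater separation does not reduce this order.
3. For overlapping classes, we determine the dependence on separation up to absolute constants. For $C\ge400$, we also find the exact worst-case factor.

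Section 2 fixes the setting, Sections 3–5 take these steps in order, and Section 6 concludes. All proofs are in the appendices.

## 2. Mathematical framework

**Probability maps.** An *affine softmax map* with $C\ge2$ classes is
$$
p_i(x)=\frac{\exp(w_i^\top x+b_i)}{\sum_{j=0}^{C-1}\exp(w_j^\top x+b_j)},\qquad x\in\mathbb R^d,
$$
where the weights $w_i$ are distinct. Its decision boundary $\mathcal B$ is the set where at least two classes attain $\max_i p_i$. Put $\bar w(x)=\sum_i p_i(x)w_i$. Row $i$ of $Dp(x)$ is $p_i(x)(w_i-\bar w(x))^\top$.

**Expansion and FTMLE.** For a network with $K$ hidden steps that computes $p$, we follow Panahi et al. (2026) and write
$$
\Lambda_p(x)=\|Dp(x)\|_2,\qquad \lambda_p(x)=\frac{1}{K+2}\log\Lambda_p(x).
$$

**Definition 2.1 (Boundary deficit).** Let $\Lambda_{\mathcal B}=\sup_{\mathcal B}\Lambda_p$. The boundary deficit is
$$
\Gamma=\frac{\sup_{\mathbb R^d}\Lambda_p}{\Lambda_{\mathcal B}}\ge1,
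\qquad\text{so that}\qquad
\sup_{\mathbb R^d}\lambda_p-\sup_{\mathcal B}\lambda_p=\frac{\log\Gamma}{K+2}.
$$

A bounded deficit is a weak form of localization, since it requires high expansion at only one boundary point. A large deficit is therefore a failure along the whole boundary.

### 2.1 Statistical and geometric setting

**Assumption 2.2 ($\delta$-separated Gaussian classes).** The classes have equal priors and laws $\mathcal N(\mu_i,\sigma^2I_d)$, with $\|\mu_i-\mu_j\|\ge\delta\sigma$ for $i\ne j$ and some $\delta>0$. The map $p$ is the Bayes posterior.

This posterior is an affine softmax map with $w_i=\mu_i/\sigma^2$ and $b_i=-\|\mu_i\|^2/(2\sigma^2)$. A well-specified, population-optimal network trained with cross-entropy or Brier loss computes it (Panahi et al., 2026, Section 2.1). Arbitrary positive priors and any common nonsingular covariance also give affine softmax maps.

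Let $\Gamma_d(C,\delta)$ be the supremum of $\Gamma$ over models in $\mathbb R^d$ with at most $C$ classes that satisfy Assumption 2.2. Constants implicit in $O(\cdot)$ and $\asymp$ are absolute. Rescaling the input or adding unused coordinates changes neither $\Gamma$ nor $\delta$.

**Remark 2.3 (Scope).** Our suprema range over all inputs, including those of low density. Also, no bound on $\Gamma$ holds without a common covariance. For $\mathcal N(0,1/3)$ against $\mathcal N(0,1)$, suitable priors give log odds $\varepsilon-x^2$. As $\varepsilon\downarrow0$, the boundary expansion is $O(\sqrt\varepsilon)$, while the expansion at $x=1$ stays bounded away from zero.

## 3. Boundary deficit of simplex models

**Proposition 3.1 (Few classes per dimension).** Suppose no three weights of an affine softmax map are collinear, and their affine hull has dimension $r$. Then
$$
\Gamma\le1+\left\lfloor\frac{C-2}{r}\right\rfloor.
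$$
In particular, affinely independent weights give $\Gamma=1$ for all biases.

The global conclusion of Panahi et al. thus holds for every simplex, with any priors and any common covariance. For generic means, a large deficit requires many more classes than dimensions. The proof is in Appendix B.

## 4. Moving beyond the simplex: separated classes

### 4.1 A boundary with uniformly low expansion

Let $n=C-1\ge3$, $\beta=n^{2/3}$, and $\sigma=1$. For large $R$, place $n$ means on a circle and one slightly inside it:
$$
\mu_k=R\left(\cos\frac{(2k-1)\pi}{n},\ \sin\frac{(2k-1)\pi}{n}\right)\quad(1\le k\le n),
\qquad
\mu_0=\left(\sqrt{R^2-2\beta},\ 0\right).
\tag{4.1}
$$

**Theorem 4.1 (Ring construction).** There is an absolute constant $c>0$ with the following property. For every $C\ge4$, every $\delta>0$, and all sufficiently large $R$, model (4.1) is $\delta$-separated, has no three collinear means, and has an input $x_*$ such that
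$$
\Lambda_p(x_*)\ge c\,C^{2/3}\Lambda_{\mathcal B}.
$$
At $x_*$, class $0$ has probability $1/2$ and every other class has probability $O(C^{-2/3})$.

The Bayes error tends to zero as $R\to\infty$, so the failure occurs in arbitrarily easy problems.

Class $0$ competes with an arc of nearly tied rivals, and its probability is already small when the label changes. After rescaling the weights to unit size, class $0$ contributes $O(\sqrt\beta/n)$ to the boundary expansion. The movement of probability along the arc contributes $O(\beta^{-1/4}n^{-1/2})$. Our choice of $\beta$ balances these terms, while the expansion at $x_*$ has order one.

### 4.2 The matching upper bound

**Theorem 4.2 (Upper bounds on the deficit).** Put $A_\delta=\max\{8,\,6\delta^{-4/5}\}$.

(a) Every affine softmax map satisfies $\Gamma\le2C+\sqrt2$.

(b) If no three weights are collinear, then $\Gamma\le12C^{2/3}+4$.

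(c) Under Assumption 2.2, $\Gamma\le2A_\delta+\sqrt2$ if all means lie on a line, and $\Gamma\le12C^{2/3}+A_\delta+\sqrt2$ otherwise.

Hence the ring has the largest possible order in every dimension $d\ge2$, both among models with no three collinear weights and among $1$-separated models. Part (b) allows arbitrary biases. It therefore also applies to the feature-to-probability map of a deep classifier with a generic affine readout on at least two features.

The proof uses the connectedness of the boundary of a decision region. A large deficit forces $\bar w$ to travel far along that boundary. Keeping the expansion low throughout the journey requires at least of order $\Gamma^{3/2}$ classes. Appendix C proves both theorems.

## 5. Moving beyond the simplex: overlapping classes

### 5.1 Dependence on separation

**Theorem 5.1 (Worst-case deficit).** For all $C\ge2$ and $\delta>0$,
$$
\Gamma_d(C,\delta)\asymp
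\begin{cases}
\min\{C,\ 1+\delta^{-4/5}\},&d=1,\\[2pt]
\min\{C,\ C^{2/3}+\delta^{-4/5}\},&d\ge2.
\end{cases}
$$

On a line, constant separation gives a bounded deficit for any number of classes. In two or more dimensions it does not. There the worst-case order is $C^{2/3}$ for $\delta\ge C^{-5/6}$, and it rises to $C$ at $\delta=C^{-5/4}$.

### 5.2 The exact constant

**Theorem 5.2 (Sharp boundary comparison).** Let $C\ge400$ and $\kappa_C=C^2/(4(C-1))$. Consider an affine softmax map with at most $C$ classes, a point $x\notin\mathcal B$, and a direction $u$ with $Dp(x)u\ne0$. Let $E$ consist of the first boundary points reached from $x$ in directions $u$ and $-u$, when they exist. Then $E$ is nonempty and
$$
\|Dp(x)u\|_2\le\kappa_C\max_{z\in E}\|Dp(z)u\|_2.
\tag{5.1}
$$
Consequently $\Gamma\le\kappa_C$. Moreover, for every $d\ge1$,
$$
\sup_{\delta>0}\Gamma_d(C,\delta)=\frac{C^2}{4(C-1)}.
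$$

Taking $u$ to be a leading singular direction gives a way to find a boundary point with expansion at least $\Lambda_p(x)/\kappa_C$. One follows $\pm u$ until the label changes. In the worst case, searching the entire boundary does no better.

The extremal models set one class against $C-1$ nearly identical rivals. Their expansion is asymptotically largest at the mean of the isolated class. The limiting posterior there is one half on that class and uniform on the rest. This is also the vector Nair (2025) uses to attain the $\ell_1$ Lipschitz constant of softmax. Appendix D proves both theorems.

## 6. Conclusions

The agreement between global and boundary FTMLE suprema extends to all affinely independent means (Proposition 3.1), but not to general Gaussian classes. By Theorems 4.1 and 4.2, the worst-case gap for $1$-separated classes in dimension at least two is
$$
\sup_{\mathbb R^d}\lambda_p-\sup_{\mathcal B}\lambda_p=\frac{\tfrac23\log C+O(1)}{K+2}.
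$$
A detector that keeps only inputs closer than this gap to the highest FTMLE can miss every boundary point of a Bayes-optimal classifier. Theorems 5.1 and 5.2 quantify the further loss caused by overlapping classes.

We have not determined the leading constant in the $C^{2/3}$ law, or the worst case when the means must span a prescribed high dimension. We also leave open whether (5.1) holds for $3\le C<400$. Our lower bound $\kappa_C$ does hold in that range.

## Appendix A. Preliminary estimates

Unmarked vector norms are Euclidean. The Frobenius norm bounds the operator norm, and the mean minimizes mean squared distance. Hence, for every $v\in\mathbb R^d$,
$$
\Lambda_p^2\le\sum_i p_i^2\|w_i-\bar w\|^2\le\Big(\max_i p_i\Big)\sum_i p_i\|w_i-v\|^2.
\tag{A.1}
$$

**Notation along a line.** Fix $x\notin\mathcal B$ and a unit vector $u$ with $Dp(x)u\ne0$. Relabel so that class $0$ wins at $x$. Let $\mathcal D_0=\{p_0=\max_i p_i\}$ and $\mathcal B_0=\partial\mathcal D_0=\mathcal B\cap\mathcal D_0$. Define
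$$
a_i=(w_i-w_0)^\top u,\qquad m(z)=\sum_i p_i(z)a_i.
$$
Then $a_0=0$, some $a_i$ is nonzero, and
$$
(Dp(z)u)_i=p_i(z)\,(a_i-m(z)).
\tag{A.2}
$$

Write $p(t)$ and $m(t)$ for the values at $x+tu$. The function $m(t)$ is strictly increasing, because its derivative is the variance of the $a_i$ under $p(t)$.

The line meets $\mathcal D_0$ in a parameter interval with endpoints $t_-<0<t_+$. Let $m_\pm$ be the values or limits of $m$ at these endpoints. The endpoint $t_+$ is finite exactly when some $a_i>0$, and otherwise $m_+=0$. The symmetric statement holds for $t_-$. In particular, at least one endpoint is finite.

**Lemma A.1 (Chord estimate).** $\|Dp(x)u\|\le m_+-m_-+\sqrt2\,\Lambda_{\mathcal B}$.

*Proof.* Put $\Delta=m_+-m_-$. If $a_i\in[m_-,m_+]$, then $|p_i'(0)|\le p_i(0)\Delta$. If $a_i>m_+$, then $t_+$ is finite and $p_i$ increases on $[0,t_+]$, so
$$
|p_i'(0)|\le p_i(0)\Delta+p_i(0)(a_i-m_+)\le p_i(0)\Delta+|p_i'(t_+)|.
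$$
The symmetric bound holds if $a_i<m_-$. The two sets of endpoint terms have disjoint supports, and each has norm at most $\Lambda_{\mathcal B}$. Since $\|p(0)\|\le1$, the claim follows. ∎

The next estimate is a weighted Cauchy–Schwarz argument of the kind associated with Carlson's inequality (Carlson, 1934).

**Lemma A.2 (Mass estimate).** Suppose a probability vector satisfies $\max_i p_i\le Q$ and $\sum_i p_i^2(a_i-m)^2\le V^2$. For every $s>0$,
$$
1\le Q\,\#\{i:|a_i-m|\le s\}+V\Big(\sum_{|a_i-m|>s}(a_i-m)^{-2}\Big)^{1/2}.
$$

*Proof.* Split $\sum_i p_i=1$ at distance $s$ from $m$, and apply Cauchy–Schwarz to the distant terms. ∎

Panahi et al. (2026) obtain their simplex supremum by moving to infinity along a facet. We use that limit in the following general form.

**Lemma A.3 (Face limit).** Let $F$ index the weights on a face of $\operatorname{conv}\{w_i\}$. Let $p^F$ be the softmax map of those classes, extended by zeros. If $z$ is on the decision boundary of $p^F$, then $p^F(z)$ is a limit of values of $p$ at points of $\mathcal B$ with the same winning classes. Moreover, $\|Dp^F(z)\|_2\le\Lambda_{\mathcal B}$.

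*Proof.* Choose $v$ so that $w_i^\top v$ is maximal exactly for $i\in F$. Then $p(z+tv)\to p^F(z)$ as $t\to\infty$. Probability ratios within $F$ stay fixed, so the winning classes agree for large $t$. The formula for the rows of $Dp$ gives $Dp(z+tv)\to Dp^F(z)$. ∎

**Lemma A.4 (Separated collinear means).** Under Assumption 2.2, suppose all means lie on a line. At every $z$ where class $0$ has maximal probability,
$$
\|\bar w(z)-w_0\|\le A_\delta\,\Lambda_p(z).
$$

*Proof.* Rescale so that $\sigma=1$. Projecting $z$ onto the line preserves the posterior, so we may take $d=1$. Put $M=|\bar w(z)-\mu_0|$, $Z=1/p_0(z)$, and $\Lambda=\Lambda_p(z)$. Row $0$ of the Jacobian gives $M\le Z\Lambda$. We may therefore assume $Z\ge8$.

For a nonnegative unimodal function $f$ on an interval, the sum over $\delta$-separated points satisfies
$$
\sum f\le\sup f+\delta^{-1}\int f.
\tag{A.3}
$$
Indeed, set aside a point of largest value. Bound each other value by the average of $f$ over the adjacent interval of length $\delta$ toward that point.

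Let $r_i=|\mu_i-z|\ge r_0$, $\bar r=\max\{1,r_0\}$, and $g(r)=e^{-(r^2-r_0^2)/2}$. On $[r_0,\infty)$,
$$
\int g\le\min\Big\{\frac1{r_0},\sqrt{\frac\pi2}\Big\}\le\frac{3}{2\bar r},
\qquad \int rg=1,\qquad \sup rg\le\bar r.
$$
Applying (A.3) on each side of $z$ gives $8\le Z=\sum_i g(r_i)\le2+3/(\delta\bar r)$. Thus $\bar r\le1/(2\delta)$. Since $|\mu_i-\mu_0|\le2r_i$, a second application gives
$$
MZ\le2\sum_i r_ig(r_i)\le4(\bar r+1/\delta)\le6/\delta.
$$

Now apply Lemma A.2 with $Q=1/Z$, $V=\Lambda$, and $s=\delta Z/8\ge\delta$. Using (A.3) for the distant terms,
$$
1\le\frac{2s/\delta+1}{Z}+\Lambda\Big(\frac2{s^2}+\frac2{s\delta}\Big)^{1/2}
\le\frac38+\frac{\sqrt{32}\,\Lambda}{\delta\sqrt Z}.
$$
Hence $\Lambda\ge\delta\sqrt Z/10$, and
$$
M/\Lambda\le\min\{Z,\ 60\,\delta^{-2}Z^{-3/2}\}\le60^{2/5}\delta^{-4/5}\le A_\delta.
$$
∎

## Appendix B. Proof for simplex models

*Proof of Proposition 3.1.* Let $L$ be the diameter of the weights. For a unit vector $u$, the entries of $Dp(x)u$ sum to zero. Its $\ell_1$ norm is the mean absolute deviation of a variable with range at most $L$. Therefore
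$$
\|Dp(x)u\|_2\le\frac{\|Dp(x)u\|_1}{\sqrt2}\le\frac{L}{\sqrt8}.
$$

Balinski's theorem states that the graph of an $r$-dimensional polytope is $r$-connected (Balinski, 1961). By Menger's theorem, two vertices of $\operatorname{conv}\{w_i\}$ at distance $L$ are joined by $r$ internally disjoint paths. One of these has at most $N=1+\lfloor(C-2)/r\rfloor$ edges. Some edge $[w_i,w_j]$ thus has length at least $L/N$.

That edge contains only two weights. At a tie, the nonzero Jacobian rows of its face model are $\pm(w_i-w_j)^\top/4$. Lemma A.3 gives $\Lambda_{\mathcal B}\ge L/(N\sqrt8)$, so $\Gamma\le N$. ∎

## Appendix C. Proofs for separated classes

*Proof of Theorem 4.1.* Put $\omega_k=\mu_k/R$, $\tau=\sqrt{1-2\beta/R^2}$, and $e_1=(1,0)$. All distances between means are at least $R\sin(\pi/n)$. As $R\to\infty$, the scaled means tend to distinct points of the unit circle. Thus, for large $R$, they are $\delta$-separated before scaling, no three are collinear, and $\tau\ge1/2$.

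Use the coordinate $z=Rx$, which does not affect expansion ratios. Up to a common term, the logits are
$$
\ell_k=\omega_k^\top z\quad(1\le k\le n),\qquad \ell_0=\tau z_1+\beta.
$$

**Ring logits.** For $z\ne0$, write $\rho=\|z\|$, $\hat z=z/\rho$, and $h=n/\sqrt\rho$. Let $j$ maximize the ring logits. The signed angle $\varphi$ from $\omega_j$ to $\hat z$ satisfies $|\varphi|\le\pi/n$. Index the ring cyclically by offsets $-n/2<k\le n/2$ from $j$. Then
$$
\ell_j-\ell_{j+k}=2\rho\sin\frac{\pi k}{n}\,\sin\Big(\frac{\pi k}{n}-\varphi\Big)\ge0.
$$
For $k\ne0$, the absolute values of the two sines lie in $[2|k|/n,\ \pi|k|/n]$ and $[2(|k|-1)/n,\ 2\pi|k|/n]$, respectively. Hence
$$
\frac{8(|k|-1)^2}{h^2}\le\ell_j-\ell_{j+k}\le\frac{4\pi^2k^2}{h^2}.
\tag{C.1}
$$

**Expansion on the boundary.** At any $z\in\mathcal B$, some ring class wins. Thus $\rho\ge\ell_j\ge\ell_0\ge\beta-\rho$, which gives $\rho\ge\beta/2$ and
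$$
H:=\max\{1,h\}\le\sqrt2\,n^{2/3}.
$$
Put $g_i=\ell_j-\ell_i\ge0$ and $Z=\sum_i e^{-g_i}$. Since $h/(2\pi)<n/2$, there are at least $h/(2\pi)$ offsets with $|k|\le h/(2\pi)$. Each contributes at least $1/e$ to $Z$ by (C.1). Together with $Z\ge1$, this gives $Z\ge H/(2\pi e)$.

We have $\|\omega_{j+k}-\hat z\|\le\pi(2|k|+1)/n$. The lower bound in (C.1) yields
$$
\sum_{i=1}^n e^{-g_i}\|\omega_i-\hat z\|^2
\le\frac{\pi^2}{n^2}\Big(1+2\sum_{k\ge1}(2k+1)^2e^{-8(k-1)^2/H^2}\Big)
=O\Big(\frac{H^3}{n^2}\Big).
$$
For class $0$,
$$
\|\tau e_1-\hat z\|^2\le2-2\tau\hat z_1=2(1-\cos\varphi)+\frac{2(g_0+\beta)}{\rho}.
$$
As $\beta\ge1$, we have $e^{-g_0}(g_0+\beta)\le\beta$. Therefore
$$
e^{-g_0}\|\tau e_1-\hat z\|^2\le\frac{\pi^2+2\beta H^2}{n^2}.
$$
Inequality (A.1) with $v=\hat z$ now gives, uniformly on $\mathcal B$,
$$
\Lambda_p(z)^2=O\Big(\frac{H^3+\beta H^2}{n^2Z^2}\Big)=O\Big(\frac{H+\beta}{n^2}\Big)=O(n^{-4/3}).
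$$

**Expansion inside the region of class $0$.** Move along $z=-te_1$, $t\ge0$. Let $\bar a(t)$ be the mean of $-\omega_k^\top e_1$ under the posterior conditioned on the ring classes. It starts at zero and is increasing.

The log odds $\log(p_0/(1-p_0))$ start at $\beta-\log n>0$ and have derivative $-(\tau+\bar a(t))\le-1/2$. They therefore vanish at some $t_*\in(0,2\beta]$. At that point $p_0=1/2$, and
$$
\Lambda_p\ge\Big|\frac{dp_0}{dt}\Big|=\frac{\tau+\bar a(t_*)}4\ge\frac18.
$$
This proves the expansion ratio.

At the same point, $h\ge n^{2/3}/\sqrt2$. By (C.1), at least $n^{2/3}/(2\sqrt2\pi)$ ring classes have probability at least $p_j/e$. Hence $p_j=O(n^{-2/3})$. ∎

*Proof of Theorem 4.2.* Rescale the input so that $\Lambda_{\mathcal B}=1$, and use the line notation of Appendix A. By Lemma A.1, it suffices to bound $m_+-m_-$. Row $0$ of (A.2) gives
$$
p_0(z)\,|m(z)|\le1\qquad(z\in\mathcal B_0).
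\tag{C.2}
$$
Since $p_0\ge1/C$ there, $|m_\pm|\le C$, proving (a). For separated collinear means, Lemma A.4 gives $|m_\pm|\le A_\delta$, proving the first claim in (c). Part (b) for $C=2$ follows from (a). We may now assume that the weights do not all lie on a line.

**Step 1: $m(\mathcal B_0)$ is an interval.** Restrict the input to the span of the vectors $w_i-w_0$, which has dimension at least two. In this space, $\mathcal D_0$ is a full-dimensional convex polyhedron containing no line. Its vertex-edge graph is connected, lies in its boundary, and meets every facet. Its boundary is therefore connected. Restoring the unused coordinates preserves connectedness, and $m$ is continuous.

**Step 2: this interval has length at most $12C^{2/3}$.** Suppose it contains a closed interval of length $4L>0$. One endpoint has absolute value at least $2L$. Next to that endpoint is a subinterval $I$ of length $L$ on which $|m|\ge L$.

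Each $m\in I$ is attained on $\mathcal B_0$. By (C.2), Lemma A.2 applies there with $Q=1/L$ and $V=1$. The slopes $a_i$ are the same at all these points. Average the inequality over $m\in I$, using Jensen's inequality for the square root and $\int_{|t|>s}t^{-2}\,dt=2/s$. This gives
$$
1\le\frac{2sC}{L^2}+\Big(\frac{2C}{sL}\Big)^{1/2}.
$$
Taking $s=L^2/(6C)$ yields $L^3\le27C^2$, so $4L\le12C^{2/3}$.

**Step 3: the endpoints.** If both $t_\pm$ are finite, Step 2 gives $m_+-m_-\le12C^{2/3}$. Otherwise, reverse $u$ if necessary so that $t_-=-\infty$. Then all $a_i\ge0$, $m_-=0$, and
$$
m_+-m_-\le12C^{2/3}+\inf_{\mathcal B_0}m.
$$

Choose a face index set $F$ as follows. If at least two slopes vanish, take $F=\{i:a_i=0\}$. Otherwise $w_0$ is a vertex of the convex hull, and we take the indices on an edge incident to it.

Class $0$ is the unique winner of $p^F$ at $x$, but it does not win everywhere. Hence it ties for the maximum of $p^F$ at some $z$. Lemma A.3 gives
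$$
\inf_{\mathcal B_0}m\le\sum_{i\in F}p_i^F(z)a_i,
\qquad \|Dp^F(z)\|_2\le1.
$$
For the first choice of $F$, the sum is zero. For the second, it is at most $\|\bar w^F(z)-w_0\|$, where $\bar w^F=\sum_i p_i^Fw_i$.

In case (b), the edge has two classes and $p_0^F(z)=1/2$, so row $0$ of $Dp^F(z)$ bounds this distance by $2$. In case (c), the edge model is collinear and $\delta$-separated, so Lemma A.4 bounds it by $A_\delta$. Adding the term $\sqrt2$ from Lemma A.1 completes the proof. ∎

## Appendix D. Proofs for overlapping classes

*Proof of Theorem 5.1.* Theorem 4.2 gives the upper bounds. In view of $\Gamma\ge1$ and Theorem 4.1, it remains to construct a one-dimensional model with deficit of order at least $\min\{C,\delta^{-4/5}\}$ when $\delta\le1$.

Let $k=\min\{C-1,\lfloor\delta^{-4/5}\rfloor\}$, $L=k\delta$, and $\gamma=k^{3/2}\delta$. Take $\sigma=1$ and
$$
\mu_0=-\gamma,\qquad \mu_i=(i-1)\delta\quad(1\le i\le k).
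\tag{D.1}
$$
These means are $\delta$-separated, and $L^2\le\gamma L\le1$.

The boundary consists of $-\gamma/2$ and points of $[0,L]$. At each boundary point, the logits of classes $1,\dots,k$ are within $(\gamma L+L^2)/2\le1$ of the largest logit. Thus $\max_i p_i\le e/k$, and (A.1) with $v=0$ gives
$$
\Lambda_{\mathcal B}^2\le(e/k)^2(\gamma^2+kL^2)=2e^2\gamma^2/k^2.
$$
At the point where $p_0=1/2$, we have $|p_0'|\ge\gamma/4$. Hence $\Gamma\ge k/(4\sqrt2\,e)$. ∎

*Proof of Theorem 5.2.* Write $n=C-1$ and $\kappa=\kappa_C$, so that $\kappa\ge C/4$.

**Lower bound.** In (D.1), take instead $k=n$ and $\gamma=\sqrt{2\log n}$, and let $\delta\downarrow0$. The expansion converges locally uniformly to
$$
\gamma\sqrt{C/n}\;p_0(1-p_0),
$$
where $p_0$ denotes the limiting posterior. Every boundary point tends to $-\gamma/2$ or $0$, where $p_0\le1/C$. At $\mu_0$, we have $p_0=1/2$. Therefore
$$
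\liminf_{\delta\downarrow0}\Gamma\ge\frac{1/4}{(C-1)/C^2}=\kappa.
$$
This argument applies to every $C\ge3$.

**Setup for the upper bound.** Use the line notation of Appendix A, which already shows that $E$ is nonempty. If there are fewer than $C$ classes, add coordinates with $p_i\equiv0$ and $a_i=0$. Rescale so that $\|p'(t_\pm)\|\le1$ at each finite endpoint. Put $q=p_0(0)$. We must show $\|p'(0)\|\le\kappa$.

**Step 1: a bound for each class.** We claim that
$$
p_i(0)\,|a_i|\le qC/16+2.
\tag{D.2}
$$
By symmetry, assume $a_i>0$, so $T=t_+$ is finite. If $a_i\ge m_+$, then $p_i$ is nondecreasing on $[0,T]$, and
$$
p_i(0)a_i\le p_i'(T)+p_0(T)|m_+|\le2.
$$

If $0<a_i<m_+$, put $J=qm_+$. The relations $p_0(T)m_+\le1$, $p_0(T)\ge1/C$, and $(\log p_0)'\ge-m_+$ give
$$
J\le q/p_0(T)\le\min\{qC,\ e^{m_+T}\}.
$$
Since $p_i(T)\le p_0(T)$, we also have $p_i(0)a_i\le qa_ie^{-a_iT}\le J$. This settles the case $J\le2$. For $J>2$,
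$$
p_i(0)a_i\le\frac{q}{eT}\le\frac{J}{e\log J}\le\frac{J}{16}+2.
$$
The last inequality says that $e\log J-16J/(J+32)\ge0$. This function is positive at $2$ and at infinity. Its only local minimum on $(2,\infty)$ is at the larger root $J\approx115.5$ of $e(J+32)^2=512J$, where its value exceeds $0.3$. This proves (D.2).

**Step 2: quantities at the right endpoint.** Orient $u$ so that $m:=m(0)\ge0$. Then $T=t_+$ is finite. For $1\le i\le n$, define
$$
y_i=\frac{p_i(T)}{p_0(T)}\in[0,1],\qquad
Y=\sum_i y_i\in[1,n],\qquad
\nu=\frac1Y\sum_i y_ia_i.
$$
Put $\varepsilon=e^{-\nu T}$ and $\rho=\nu/(1+Y)$. Then $0\le m<m_+=\nu-\rho<\nu$ and $p_i(0)=qy_ie^{-a_iT}$. Jensen's inequality gives $1/q\ge1+Y\varepsilon$, so
$$
q\varepsilon(1+Y)\le1.
\tag{D.3}
$$

Let $P$ be the orthogonal projection onto the zero-sum vectors in $\mathbb R^n$, and let $\hat p=(p_1,\dots,p_n)$. Because the entries of $p'$ sum to zero,
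$$
\|p'\|^2=\frac Cn(p_0')^2+\|P\hat p'\|^2.
\tag{D.4}
$$
Set
$$
\alpha=\sqrt{C/n}\,|p_0'(T)|,\qquad g=P\hat p'(T),\qquad
k=\frac{(1+Y)^2}{4Y\kappa},\qquad \chi=k\alpha.
$$
Then $\alpha^2+\|g\|^2\le1$ and $k,\chi\le1$. From $|p_0'(T)|=\nu Y/(1+Y)^2$ we obtain
$$
\sqrt{C/n}\,\nu=4\kappa\chi,\qquad \rho\le\alpha(1+Y)/Y.
\tag{D.5}
$$
Also, $\|Py\|^2\le Y(n-Y)/n$ and
$$
\kappa(1-k)=\frac{n-Y}{4}\Big(1-\frac1{nY}\Big)\ge\frac{(n-Y)(n-1)}{4n}.
$$
Combining these bounds gives
$$
\rho^2\|Py\|^2\le\frac{16\kappa^2\alpha^2k(1-k)}{n-1}
\le\frac{8\kappa^2(\alpha^2-\chi^2)}{n-1}.
\tag{D.6}
$$

**Step 3: decomposition of the derivative.** Let $\phi(a)=e^{-aT}(a-m)$, so that $p_i'(0)=qy_i\phi(a_i)$. We use the identity
$$
\phi(a)=\phi(\nu)+\varepsilon(a-\nu)+(e^{-aT}-\varepsilon)(a-m).
$$

If $a_i\ge m$, write $\phi(a_i)=\phi(\nu)+c_i(a_i-\nu)$ and set $h_i=0$, taking $c_i=0$ when $a_i=\nu$. The identity gives $c_i\le\varepsilon$. Since $m\ge0$, we have $\phi'\ge-e^{-2}$, and hence $c_i\ge-e^{-2}$.

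If $a_i<m$, set
$$
c_i=\varepsilon,\qquad
\xi_i=qy_i(e^{-a_iT}-\varepsilon)\in[0,p_i(0)],\qquad
h_i=\xi_i(m-a_i).
$$

The vector with entries $y_i(a_i-\nu)$ has zero sum and equals $(1+Y)\hat p'(T)-\rho y$. Applying $P$ shows that it equals $(1+Y)g-\rho Py$. In both cases, therefore,
$$
p_i'(0)=q\phi(\nu)y_i+qc_i\big((1+Y)g_i-\rho(Py)_i\big)-h_i.
$$

By (D.3), $0\le q\phi(\nu)\le\rho$, and $qc_i(1+Y)\le1$ whenever $c_i\ge0$. Whenever $c_i<0$, we have $q|c_i|(1+Y)\le e^{-2}C$ and $h_i=0$. Finally, $q|c_i|\le1$ always. It follows that
$$
\|P\hat p'(0)\|\le2\rho\|Py\|+\|g\|+\big(e^{-4}C^2\|g\|^2+\|h\|^2\big)^{1/2}.
$$
Apply $(A+B)^2\le3A^2+\frac32B^2$ and $(2A+B)^2\le5(A^2+B^2)$ to get
$$
\|P\hat p'(0)\|^2\le15\rho^2\|Py\|^2+\Big(15+\frac32e^{-4}C^2\Big)\|g\|^2+\frac32\|h\|^2.
$$
For $C\ge400$, both $120/(n-1)$ and $240/C^2+24e^{-4}$ are below $1/2$. Thus (D.4), (D.6), and $\|g\|^2\le1-\alpha^2$ yield
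$$
\|p'(0)\|^2\le\frac Cn q^2m^2+\frac32\|h\|^2+\frac{\kappa^2}{2}(1-\chi^2).
\tag{D.7}
$$

**Step 4: the classes with $a_i<m$.** Since $\sum_i y_i(\nu-a_i)=0$,
$$
(1-q)\nu-m=\sum_{i=1}^n qy_i(e^{-a_iT}-\varepsilon)(\nu-a_i).
$$
Every summand is nonnegative. With $[a]_+=\max\{a,0\}$, define
$$
\theta=\frac m\nu,\qquad
r=\frac1\nu\sum_{a_i<m}\xi_i(\nu-[a_i]_+),\qquad
s=\frac1\nu\sum_{a_i<m}\xi_i[-a_i]_+.
$$
These numbers are nonnegative, and the preceding identity gives
$$
q+\theta+r+s\le1.
\tag{D.8}
$$

Split $h=h^{(1)}+h^{(2)}$, where for $a_i<m$
$$
h_i^{(1)}=\xi_i(m-[a_i]_+),\qquad h_i^{(2)}=\xi_i[-a_i]_+,
$$
and the other entries vanish.

Because $m-[a_i]_+\le\theta(\nu-[a_i]_+)$ and $\xi_i\le q$, we have
$$
\|h^{(1)}\|_1\le mr,\qquad \|h^{(1)}\|_\infty\le m\min\{q,r\}.
$$
Now $q^2+3r\min\{q,r\}\le(q+r)^2$, and (D.8) gives $4\theta(q+r)\le(1-s)^2$. With (D.5), this yields
$$
\frac Cn q^2m^2+3\|h^{(1)}\|^2\le\frac Cn m^2(q+r)^2\le\kappa^2\chi^2(1-s)^4.
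$$

Next, $\|h^{(2)}\|_1=\nu s\le4\kappa\chi s$. Using (D.2), $q\le1-s$, and $\kappa\ge C/4\ge100$,
$$
\|h^{(2)}\|_\infty\le\kappa\Big(\frac{1-s}{4}+\frac1{50}\Big).
$$
Hence
$$
3\|h^{(2)}\|^2\le\kappa^2\chi\Phi,\qquad \Phi:=3s(1-s)+\frac s4\le1.
$$

**Step 5: conclusion.** Substitute $\|h\|^2\le2\|h^{(1)}\|^2+2\|h^{(2)}\|^2$ in (D.7), and use $\chi\le\chi^2+(1-\chi^2)/2$. This gives
$$
\frac{\|p'(0)\|^2}{\kappa^2}
\le\chi^2\big[(1-s)^4+\Phi\big]+(1-\chi^2)\frac{1+\Phi}{2}.
$$
For $0\le s\le1$,
$$
(1-s)^4+\Phi=1-3s\Big(s-\frac12\Big)^2-s^3(1-s)\le1.
$$
Both coefficients in the convex combination are therefore at most one. This proves (5.1). Maximizing over $u$ and $x$ gives $\Gamma\le\kappa_C$, which matches the lower bound. ∎
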